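# On the Worst-case Convergence of Time-domain Decomposition for Control and Observation over Subsets

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Cutting the time horizon into sub-intervals is a natural way to parallelize an optimal control problem, and it works well when the whole state is controlled and observed. In this paper, we determine how well it can work when only parts of the state are. We minimize

$$\frac12\int_0^T|u|^2\,dt+\frac{\alpha_1}{2}\int_0^T|Cy-\hat y|^2\,dt\quad\text{subject to}\quad y'+Ay=Bu+f,\quad y(0)=y_0, \tag{1}$$

where $\alpha_1>0$ and $|\cdot|$ is the Euclidean norm. The real matrices may have any size. For a given $\mu\ge0$, they satisfy

$$H:=\tfrac12(A+A^\top)\ge\mu I,\qquad \|B\|\le1,\qquad\|C\|\le1. \tag{2}$$

The norm bounds only fix the scale of $\alpha_1$. For $\mu=0$, this is the class that Kwok [8] calls parabolic; it includes advection-dominated problems. The optimal control is $u=B^\top\lambda$, where

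$$y'+Ay=BB^\top\lambda+f,\qquad \lambda'-A^\top\lambda=\alpha_1C^\top(Cy-\hat y), \tag{3}$$

with $y(0)=y_0$ and $\lambda(T)=0$. We use $N\ge2$ sub-intervals $I_j=(t_{j-1},t_j)$, where $t_j=jh$ and $h=T/N$, and we write $\sigma=\sqrt{\alpha_1}\,T$.

Robin transmission conditions in time were used by Lagnese and Leugering [9] for waves and by Gander and Kwok [3] for symmetric parabolic problems. Kwok [8] treats non-symmetric $A$ by energy estimates in the style of Lions [10]. For $B=C=I$, his Theorem 4 gives an iteration count of order $N/\sigma$ on short sub-intervals. For general $B$ and $C$, his Theorem 5 states convergence for two subdomains under kernel conditions, without a rate. Later analyses of non-overlapping methods [5, 6], including the weak scalability theorem of Lu and Vanzan [11], concern distributed control. The overlapping method of [15] assumes uniform controllability and a positive definite state cost. We know of no earlier lower bound that limits what subdomain solves can achieve for general $B$ and $C$.

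Our results are expressed through the spectral radius $\varrho$ of a small positive matrix:

$$\Gamma=\sqrt{\alpha_1}\;\varrho\Big(\big[G(t_i,T-t_l)\big]_{i,l=1}^{N-1}\Big),\qquad G(t,t')=\int_0^{\min(t,t')}e^{-\mu(t+t'-2x)}\,dx. \tag{4}$$

By the *iteration count* we mean the asymptotic number of iterations per factor $e$ of error reduction, in the worst case over (2).

- An optimized Schwarz method with explicit, interface-dependent parameters has iteration count at most $\Gamma+2N$ (Theorem 1). No kernel or controllability condition is needed.
- Consider any method that forms linear combinations of the traces of non-overlapping subdomain solves, with non-negative Robin parameters from a finite set fixed in advance. If $\Gamma>N/2$, its iteration count is at least $\Gamma-N/2$ (Theorem 2). This covers varying parameters and Krylov acceleration.

For $\mu=0$ and $N,\sigma\to\infty$, both bounds are asymptotic to

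$$N\sigma/\beta^2=0.2844\ldots\,N\sigma,$$

where $\beta=1.8751\ldots$ is the first positive root of the cantilever equation $\cos\beta\cosh\beta=-1$. Thus $N/\sigma$ becomes $N\sigma$. For fixed $h$ and $\alpha_1$, the optimal count grows like $N^2$, although information crosses the horizon in $N$ iterations. In the same limit, the best worst-case rate on $N$ processors is at most $\beta^2/\pi\approx1.12$ times that of serial conjugate gradients, if a local solve costs at least one forward and one backward integration (Section 5). Section 4 treats long horizons with $\mu>0$ and gives a lower bound that allows overlap.

The lower bounds use transport operators whose size grows with the number of iterations. They make no claim about symmetric $A$. They also do not cover all time-parallel solvers: diagonalization [2], exact coarse optimality solves [4] and parallel Riccati methods [13] use other operations.

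Examples that reveal one coordinate per step are classical in optimization [12]. Arjevani and Shamir [1] divided such an example between two machines, and Scaman et al. [14] placed the machines far apart in a network. Theorem 4 adapts their construction. The sharp constant in Theorem 2 needs a different one, which we derive from the energy estimate. To obtain constant matrices, we use Howland's device [7] of turning time into a space variable.

## 2 An Optimized Schwarz Method with Graded Parameters

From now on we take $\alpha_1=1$, so that $T=\sigma$. This amounts to multiplying $t$ by $\sqrt{\alpha_1}$ and dividing $A$, $\mu$, $f$ and $\lambda$ by $\sqrt{\alpha_1}$, which leaves $\Gamma$ unchanged. We consider the method of [8] with one pair of parameters per interface.

1. For $k=1,2,\dots$, solve (3) on all $I_j$ in parallel, subject to
$$y_j^k(t_{j-1})-q_{j-1}\lambda_j^k(t_{j-1})=g_{j-1}^{k-1},\qquad \lambda_j^k(t_j)+p_jy_j^k(t_j)=\bar g_j^{k-1}, \tag{5}$$
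where $q_0=p_N=0$, $g_0^{k-1}=y_0$ and $\bar g_N^{k-1}=0$.

2. For $1\le i<N$, set
$$g_i^k=y_i^k(t_i)-q_i\lambda_i^k(t_i),\qquad \bar g_i^k=\lambda_{i+1}^k(t_i)+p_iy_{i+1}^k(t_i). \tag{6}$$

### 2.1 Energy Estimates

We first show that the local problems are stable, uniformly in the matrices.

**Lemma 1.** *Assume (2), where $B$ and $C$ may be piecewise continuous functions of $t$. For $p,q\ge0$, the problem*

$$\begin{aligned} y'+Ay-BB^\top\lambda&=f, & y(0)-q\lambda(0)&=g,\\ \lambda'-A^\top\lambda-C^\top Cy&=\bar f, & \lambda(\ell)+py(\ell)&=\bar g\end{aligned} \tag{7}$$

*has a unique solution on $(0,\ell)$. It satisfies*

$$\max_t\,(|y|+|\lambda|)\le c\,\big(|g|+|\bar g|+\|f\|_{L^1}+\|\bar f\|_{L^1}\big),$$

*where $c$ depends only on $p$, $q$ and $\ell$.*

*Proof.* Let $Y$ be the maximum on the left and $D$ the sum in parentheses on the right. Integrating $(y^\top\lambda)'$ gives

$$\|B^\top\lambda\|_{L^2}^2+\|Cy\|_{L^2}^2+p|y(\ell)|^2+q|\lambda(0)|^2\le YD.$$

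Since $\|e^{-tA}\|\le1$, variation of constants, forward for $y$ and backward for $\lambda$, yields

$$Y\le D+(\sqrt p+\sqrt q+2\sqrt\ell)\sqrt{YD}.$$

Hence $Y\le cD$. This gives uniqueness, and existence follows because the dimension is finite. □

Our energy is built from a positive eigenvector $(v_1,\dots,v_{N-1})$ of the matrix in (4). Put $\delta=1/\Gamma$ and $\bar v_l=v_{N-l}$, and define

$$w(t)=\delta\sum_{l:\ t<t_l<T}e^{-\mu(t_l-t)}\,\bar v_l,\qquad v(t)=\int_0^te^{-\mu(t-x)}w(x)\,dx. \tag{8}$$

Then $v(t_i)=\delta\sum_lG(t_i,t_l)\bar v_l=v_i$, and $v>0$ on $(0,T]$. Inside each sub-interval,

$$v'=-\mu v+w,\qquad w'=\mu w. \tag{9}$$

We also need the mirror images $\bar v(t)=v(T-t)$ and $\bar w(t)=w(T-t)$, and the one-sided ratios

$$R_i^\pm=\bar w(t_i^\pm)/v_i\ge0,\qquad S_i^\pm=w(t_i^\pm)/\bar v_i\ge0 .$$

These satisfy

$$R_i^+-R_i^-=S_i^--S_i^+=\delta,\qquad \theta_i:=R_i^++S_i^+=R_i^-+S_i^-\le N\delta. \tag{10}$$

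The equalities follow from (8). For the inequality, note that $e^{\mu t}v(t)$ is non-decreasing, so

$$R_i^+=\delta\sum_{l\le i}e^{-\mu(t_i-t_l)}v_l/v_i\le i\delta .$$

By symmetry, $S_i^+\le S_i^-\le(N-i)\delta$.

Now let $s=w/v$ and $r=\bar w/\bar v$. By (9), we have $s'=2\mu s-s^2$ and $r'=r^2-2\mu r$. For a solution of (3) with $f=\hat y=0$, consider

$$V=y^\top\lambda+r|\lambda|^2-s|y|^2 .$$

Differentiating inside a sub-interval and completing squares gives

$$\begin{aligned}V'={}&|B^\top(\lambda-sy)|^2+s^2\big(|y|^2-|B^\top y|^2\big)+2s\,y^\top(H-\mu I)y\\&+|C(y+r\lambda)|^2+r^2\big(|\lambda|^2-|C\lambda|^2\big)+2r\,\lambda^\top(H-\mu I)\lambda\ \ge\ 0.\end{aligned} \tag{11}$$

The combinations $\lambda-sy$ and $y+r\lambda$ appear in [8] with constant $r$ and $s$. Letting $r$ and $s$ vary in time is what removes the kernel conditions.

### 2.2 Choice of Parameters and Convergence Rates

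We choose the Robin traces so that they diagonalize $V$ on both sides of each interface.

**Theorem 1.** *Let*

$$p_i=\frac{\bar v_i}{v_i}\Big(\sqrt{1+\theta_i^2}-\theta_i\Big),\qquad q_i=\frac{v_i}{\bar v_i}\Big(\sqrt{1+\theta_i^2}-\theta_i\Big). \tag{12}$$

*For all matrices satisfying (2), each iteration of (5)–(6) multiplies a weighted Euclidean norm of the error in $(g_i,\bar g_i)_{1\le i<N}$ by at most*

$$\exp\big(-1/(\Gamma+2N)\big).$$

*The weights depend only on $N$, $T$ and $\mu$.*

*Proof.* The errors solve the problem with zero data. Fix an interface $t_i$, and define $\phi\in(0,\pi/4)$ by $\cot2\phi=\theta_i$, so that $\tan\phi=\sqrt{1+\theta_i^2}-\theta_i$. Put $\tilde y=(\bar v_i/v_i)^{1/2}y$ and $\tilde\lambda=(v_i/\bar v_i)^{1/2}\lambda$. The vectors

$$a=\tilde y\cos\phi-\tilde\lambda\sin\phi,\qquad b=\tilde y\sin\phi+\tilde\lambda\cos\phi$$

are fixed positive multiples of $y-q_i\lambda$ and $\lambda+p_iy$. We have

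$$\begin{aligned}2V(t_i^\pm)&=2\tilde y^\top\tilde\lambda+2R_i^\pm|\tilde\lambda|^2-2S_i^\pm|\tilde y|^2\\&=\sqrt{1+\theta_i^2}\,\big(|b|^2-|a|^2\big)+(R_i^\pm-S_i^\pm)\big(|a|^2+|b|^2\big).\end{aligned}$$

By (10), we can write $R_i^\pm-S_i^\pm=\chi_i\pm\delta$ with $|\chi_i|+\delta\le\theta_i$. Set $\xi_i=\sqrt{1+\theta_i^2}+\chi_i$ and $\eta_i=\sqrt{1+\theta_i^2}-\chi_i$. Then

$$2V(t_i^\pm)=(\xi_i\pm\delta)|b|^2-(\eta_i\mp\delta)|a|^2,\qquad \delta<\xi_i,\eta_i\le1+2N\delta. \tag{13}$$

Near $t=0$ we have $r=0$, $s=O(1/t)$ and $y=O(t)$, so $V(0^+)=0$. Likewise $V(T^-)=0$. Integrating (11) over all sub-intervals therefore gives

$$\sum_i\big(V(t_i^-)-V(t_i^+)\big)\ge0 .$$

Let $a_i^k$ and $b_i^k$ be the multiples of $g_i^k$ and $\bar g_i^k$ defined above. In iteration $k$, the pair $(a,b)$ equals $(a_i^k,b_i^{k-1})$ at $t_i^-$ and $(a_i^{k-1},b_i^k)$ at $t_i^+$. Hence

$$\sum_i\Big[(\eta_i+\delta)|a_i^k|^2+(\xi_i+\delta)|b_i^k|^2\Big]\le\sum_i\Big[(\eta_i-\delta)|a_i^{k-1}|^2+(\xi_i-\delta)|b_i^{k-1}|^2\Big].$$

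Take the left-hand side as the squared norm. For $\delta<x\le1+2N\delta$, we have

$$\frac{x-\delta}{x+\delta}\le e^{-2\delta/x}\le e^{-2/(\Gamma+2N)},$$

which proves the claim. □

By Lemma 1, the subdomain solutions converge uniformly in time at the same rate. We next evaluate $\Gamma$ when no dissipation is assumed.

**Proposition 1.** *For $\mu=0$, we have $\Gamma=N\sigma\,\big(\beta^{-2}+O(N^{-2})\big)$, with an absolute implied constant.*

*Proof.* With $x_i=i/N$, we have $\Gamma=\sigma\varrho([\min(x_i,1-x_l)])$. The equation for $\beta$ is equivalent to $\tan(\beta/2)\tanh(\beta/2)=1$. The function

$$\varphi(x)=\sinh\tfrac\beta2\,\cos\big(\beta(x-\tfrac12)\big)+\cos\tfrac\beta2\,\sinh\big(\beta(x-\tfrac12)\big)$$

is positive on $(0,1]$. It satisfies $\varphi''(x)=-\beta^2\varphi(1-x)$ and $\varphi(0)=\varphi'(1)=0$. Therefore

$$\int_0^1\min(x,1-x')\,\varphi(x')\,dx'=\beta^{-2}\varphi(x).$$

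Apply the trapezoidal rule with $x=x_i$. The integrand vanishes at both ends and has its kink at the node $1-x_i$. Its second derivative is $O(x_i)$ before the kink, and $O(1)$ on the remaining interval of length $x_i$. Thus

$$\frac1N\sum_l\min(x_i,1-x_l)\varphi(x_l)=\beta^{-2}\varphi(x_i)+O(x_iN^{-2}).$$

Concavity gives $\varphi(x_i)\ge x_i\varphi(1)$, and the Collatz–Wielandt bounds finish the proof. □

## 3 A Matching Lower Bound

Fix a finite set $\Pi\subset[0,\infty)$ containing $0$. It may be as large as one likes, for instance all non-negative floating-point numbers. A *local solve* solves (3) on some $I_j$, either with the true sources $f,\hat y$ or with zero sources. It uses Robin conditions as in (7) with $p,q\in\Pi$, and returns $y$ and $\lambda$ at both end points.

Let $\mathcal K_0=\operatorname{span}\{y_0\}$. Let $\mathcal K_k$ be spanned by $\mathcal K_{k-1}$ and all vectors returned by local solves with $g,\bar g\in\mathcal K_{k-1}$.

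This allows any number of solves per iteration and free communication between all interfaces. Starting from zero, the $k$th iterate of (5)–(6) has its traces in $\mathcal K_k$, even with relaxation, GMRES, or parameters chosen adaptively from $\Pi$.

**Theorem 2.** *Assume $\Gamma>N/2$, and let $\gamma=\exp\big(-1/(\Gamma-N/2)\big)$. For every finite $\Pi$, every $k\ge1$ and every $\kappa\in(0,1)$, there is a problem (1) with the following properties.*

(i) *The matrix $A-\mu I$ is skew-symmetric.*

(ii) *The matrices $B$ and $C=I-B$ are diagonal with entries $0$ and $1$.*

(iii) *For each of the vectors $z=y(t_i)$ and $z=\lambda(t_i)$, $1\le i<N$,*

$$\operatorname{dist}(z,\mathcal K_k)>\kappa\,\gamma^{k+1}|z|.$$

To compare the two theorems, collect the exact values $y(t_i),\lambda(t_i)$, $1\le i<N$, in one vector. Let $\mathrm{err}_k$ be the relative Euclidean error of its best approximation with blocks in $\mathcal K_k$, in the worst case over all data and all matrices satisfying (2). If $\Gamma>N/2$ and $\Pi$ contains the parameters (12), then

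$$\exp\Big(-\frac{k+1}{\Gamma-N/2}\Big)\le\mathrm{err}_k\le c\,\exp\Big(-\frac{k}{\Gamma+2N}\Big), \tag{14}$$

where $c$ depends only on $N$, $T$ and $\mu$. For the upper bound, one recovers $y(t_i)$ and $\lambda(t_i)$ from the two Robin traces.

### 3.1 Reduction to Time-dependent Coefficients

We formulate the reduction so that it also serves in Section 4. An *operation* is one of the following linear maps:

(a) a *solve*, which for given $\ell,p,q$ and $t'\in[0,\ell]$ maps $g$ or $\bar g$ in (7), all other data being zero, to $y(t')$ or $\lambda(t')$;

(b) $e^{-\ell A}$ or $e^{-\ell A^\top}$, with $\ell\ge0$;

(c) $BB^\top$ or $C^\top C$.

A *word* is a formal product of operations applied to a starting vector. The starting vector is either $y_0$ or an output of a local solve with the true sources and $g=\bar g=0$. By linearity, $\mathcal K_k$ is spanned by a finite list of words, and this list does not depend on the problem.

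A *model problem* is a problem (1) in which $A=\mu I$, while $B(t)$ and $C(t)$ are symmetric matrices of norm at most one. They are right-continuous step functions on $\mathbb R$ with finitely many jumps, and the sources are piecewise continuous. In a model problem, a word evaluates to a vector with a *time stamp*, by these rules:

- A starting vector is stamped with the time at which it is given or computed.
- A solve applied to a vector stamped $t$ takes place on $(t,t+\ell)$ if the vector is $g$, and on $(t-\ell,t)$ if it is $\bar g$. The output is stamped with the time at which it is read.
- The maps $e^{-\ell A}$ and $e^{-\ell A^\top}$ move the stamp by $+\ell$ and $-\ell$, respectively.
- The maps (c) are evaluated at the stamp and leave it unchanged.

**Lemma 2.** *Consider a model problem and a finite set $\mathcal W$ of words. Let $F(t)$ be the span of the values of the words stamped $t$. Suppose that*

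$$\operatorname{dist}(z,F(t))>c_0|z|$$

*for some $c_0>0$ and for each $z$ in a finite list of solution values $y(t)$ or $\lambda(t)$. Then there is a problem with constant matrices whose corresponding solution values satisfy*

$$\operatorname{dist}(z,\operatorname{span}\mathcal W)>c_0|z|.$$

*In this problem, $A-\mu I$ is skew-symmetric, and $(B,C)$ is a direct sum of pairs $(B(t),C(t))$. The functions $|y|$ and $|\lambda|$ can be made uniformly as close as desired to those of the model.*

*Proof.* *Step 1: transport on a ring.* Choose $L$ such that $(-L/4,L/4)$ contains $[0,T]$ and all stamps and intervals that occur in $\mathcal W$. For odd $m$, let $x_\nu=\nu L/m$ with $|\nu|<m/2$, and put

$$D_m(x)=\frac{\sin(m\pi x/L)}{m\sin(\pi x/L)},\qquad d_m(t)=\big(D_m(x_\nu-t)\big)_\nu\in\mathbb R^m .$$

Let $\Delta_m$ be the Fourier differentiation matrix on this grid, which is real and skew-symmetric. Since $D_m(x)=\frac1m\sum_{|n|<m/2}e^{2\pi\mathrm inx/L}$, we have

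$$d_m'=-\Delta_md_m,\qquad d_m(t)^\top d_m(t')=D_m(t-t').$$

For $|t|<L/4$, the entries of $d_m(t)$ are $O\big(1/(m|x_\nu-t|)\big)$. Hence those with $|x_\nu-t|\ge m^{-1/2}$ have sum of squares $O(m^{-1/2})$.

Define the isometries $W_m(t)z=d_m(t)\otimes z$ and the matrices

$$A_m=\mu I+\Delta_m\otimes I,\qquad B_m=\bigoplus_\nu B(x_\nu+m^{-1/2}),\qquad C_m=\bigoplus_\nu C(x_\nu+m^{-1/2}).$$

For distinct $t,t'\in(-L/4,L/4)$, the estimates above and right-continuity give, as $m\to\infty$,

$$\begin{gathered}\|B_mW_m(t)-W_m(t)B(t)\|\to0,\qquad \|C_mW_m(t)-W_m(t)C(t)\|\to0,\\ W_m(t)^\top W_m(t')\to0.\end{gathered} \tag{15}$$

Let $\mathcal P_m$ be the problem with these matrices and the data $W_m(0)y_0$, $W_m(t)f(t)$ and $W_m(t)\hat y(t)$. For any functions $y$ and $\lambda$,

$$(W_my)'+A_mW_my=W_m(y'+\mu y),\qquad (W_m\lambda)'-A_m^\top W_m\lambda=W_m(\lambda'-\mu\lambda).$$

So $W_m$ maps a solution of the model, on any of the intervals concerned, to a solution for $\mathcal P_m$ up to a residual. This residual tends to zero in $L^1$, by (15) and dominated convergence.

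By Lemma 1, the solution of $\mathcal P_m$ is $(W_my,W_m\lambda)+o(1)$, uniformly in time. The same lemma bounds the solves uniformly in $m$. Moreover, $e^{-\ell A_m}$ and $e^{-\ell A_m^\top}$ map $W_m(t)$ to $e^{-\mu\ell}W_m(t\pm\ell)$. By induction on its length, a word with model value $z$ and stamp $t$ therefore has the value $W_m(t)z+o(1)$ in $\mathcal P_m$.

Let $X_m$ be the matrix whose columns are the values of the words in $\mathcal P_m$. Take a listed solution value $z$ at time $t$, with counterpart $z_m$ in $\mathcal P_m$. Choose a unit vector $\zeta\perp F(t)$ with $\zeta^\top z=\operatorname{dist}(z,F(t))$, and put $\zeta_m=W_m(t)\zeta$. By (15),

$$\zeta_m^\top X_m\to0,\qquad \zeta_m^\top z_m\to\operatorname{dist}(z,F(t)). \tag{16}$$

*Step 2: bounding the coefficients.* A linear combination with huge coefficients could still exploit the $o(1)$ terms. We prevent this by adding a small second problem.

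The kernels of the $X_m$ lie in one finite-dimensional space. Hence

$$\mathcal N:=\bigcap_m\ker X_m=\bigcap_{m\le m_0}\ker X_m$$

for some $m_0$. Let $\mathcal P_*$ be the direct sum of the $\mathcal P_m$ with $m\le m_0$. Denote its word matrix by $X_*$ and its solution value by $z_*$. Then $\ker X_*=\mathcal N$.

Form the direct sum of $\mathcal P_m$ and $\mathcal P_*$, with the data of $\mathcal P_*$ multiplied by $\varepsilon>0$. The best approximation of $(z_m,\varepsilon z_*)$ by words is $(X_mc,\varepsilon X_*c)$ for some $c\perp\mathcal N$. Its norm is at most $|(z_m,\varepsilon z_*)|$. Since $X_*$ is injective on $\mathcal N^\perp$, the vector $c$ stays bounded as $m\to\infty$ with $\varepsilon$ fixed. By (16), the approximation error is at least

$$\zeta_m^\top(z_m-X_mc)=\operatorname{dist}(z,F(t))-o(1).$$

Finally, $|(z_m,\varepsilon z_*)|^2\to|z|^2+\varepsilon^2|z_*|^2$. It remains to choose $\varepsilon$ small and then $m$ large. □

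### 3.2 Construction of the Example

The functions $v$ and $w$ of Section 2.1 solve a source-free problem, except for jumps at the interfaces. We realize these jumps by orthogonal maps that shift a geometrically decaying sequence by one place.

*Proof of Theorem 2.* *Step 1: a solution with jumps.* Let

$$y^\circ=(v,-\bar w)^\top,\qquad \lambda^\circ=(w,\bar v)^\top .$$

By (9), this pair solves (3) inside each $I_j$ with $A=\mu I$, $B=\operatorname{diag}(1,0)$, $C=\operatorname{diag}(0,1)$ and no sources. It also satisfies $y^\circ(0)=\lambda^\circ(T)=0$. At the interfaces,

$$\big[y^\circ\ \ \lambda^\circ\big](t_i^\pm)=Q_i^\pm\begin{pmatrix}v_i&0\\0&\bar v_i\end{pmatrix},\qquad Q_i^\pm=\begin{pmatrix}1&S_i^\pm\\-R_i^\pm&1\end{pmatrix}.$$

By (10), we have $\|Q_i^+-Q_i^-\|=\delta$ and $x^\top Q_i^\pm x\ge(1-N\delta/2)|x|^2$. The matrix $J_i=Q_i^+(Q_i^-)^{-1}$ maps the left limits of $y^\circ$ and $\lambda^\circ$ to their right limits, and

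$$\|J_i^{\pm1}\|\le1+\frac{\delta}{1-N\delta/2}\le\frac1\gamma. \tag{17}$$

*Step 2: equalizing the singular values.* Let $\omega\in[\gamma,1/\gamma]$. The matrix

$$\begin{pmatrix}\omega&x\\0&1/\omega\end{pmatrix},\qquad x^2=\gamma^2+\gamma^{-2}-\omega^2-\omega^{-2},$$

has singular values $\gamma$ and $1/\gamma$, as its determinant and Frobenius norm show. Apply this to both singular values of $J_i$. We obtain a $4\times4$ matrix that acts as $J_i$ on $\mathbb R^2\oplus\{0\}$ and has polar decomposition

$$\hat J_i=O_i\big(\gamma P_i+\gamma^{-1}(I-P_i)\big),$$

with $O_i$ orthogonal and $P_i$ an orthogonal projection. From now on we regard $y^\circ$ and $\lambda^\circ$ as vectors in $\mathbb R^4$.

*Step 3: the model problem.* The state space is $\mathbb R^M\otimes\mathbb R^4$ with $M$ large. It consists of $M$ *layers*, indexed modulo $M$. Let $\mathcal E_n$ be the space of vectors supported in the layers $-n-1,\dots,n$. Let $\Sigma$ be the cyclic shift $(\Sigma x)_l=x_{l+1}$, and let $\psi_l=\gamma^l$ for $0\le l<M$. The matrices

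$$U_i=\Sigma\otimes O_iP_i+\Sigma^{-1}\otimes O_i(I-P_i)$$

are orthogonal. Since $\Sigma^{\pm1}\psi$ agrees with $\gamma^{\pm1}\psi$ outside the layers $-1$ and $0$,

$$U_i^{\pm1}\mathcal E_n\subset\mathcal E_{n+1},\qquad U_i(\psi\otimes x)-\psi\otimes\hat J_ix\in\mathcal E_0\quad(x\in\mathbb R^4). \tag{18}$$

Put $\Omega_j=I$ for $j\le1$, $\Omega_{j+1}=U_j\Omega_j$ for $1\le j<N$, and $\Omega_j=\Omega_N$ for $j>N$. Let $B_0$ be the projection onto the first coordinate of every layer other than $-1$ and $0$. For $j\in\mathbb Z$ and $t\in[t_{j-1},t_j)$, define

$$B(t)=\Omega_j^\top B_0\Omega_j,\qquad C(t)=I-B(t).$$

On $I_j$, $1\le j\le N$, set

$$y(t)=\Omega_j^\top\Big(\psi\otimes y^\circ(t)+\frac{t_j-t}{h}\,c_j\Big),$$

where $c_1=0$ and

$$c_{i+1}=U_i\big(\psi\otimes y^\circ(t_i^-)\big)-\psi\otimes y^\circ(t_i^+).$$

By (18), all $c_j$ lie in $\mathcal E_0$. Define $\lambda$ from $\lambda^\circ$ in the same way.

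Both functions are continuous, and $y(0)=\lambda(T)=0$. By Step 1, their residuals in the source-free system (3) on $I_j$ lie in $\Omega_j^\top\mathcal E_0$. On this space $C(t)$ is the identity. Thus $(y,\lambda)$ is the exact solution of a model problem with $y_0=0$, whose sources $f$ and $\hat y$ take values in $\Omega_j^\top\mathcal E_0$ on $I_j$.

*Step 4: one layer per iteration.* The space $F_{j,n}=\Omega_j^\top\mathcal E_n$ is invariant under $B(t)$ and $C(t)$ on $I_j$. A solve on $I_j$ with data in $F_{j,n}$ therefore stays in $F_{j,n}$. By (18), we also have $F_{j\pm1,n}\subset F_{j,n+1}$.

In the words spanning $\mathcal K_k$, all stamps are multiples of $h$, and all solves take place on intervals $I_j$ with $j\in\mathbb Z$. A non-zero Robin input on $I_j$ comes from an earlier solve on $I_{j-1}$, $I_j$ or $I_{j+1}$. By induction, a solve on $I_j$ in iteration $n$ returns vectors in $F_{j,n-1}$. Consequently

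$$F(t_i)\subset F_{i,k-1}+F_{i+1,k-1}\subset F_{i,k}.$$

Each $z\in\{y(t_i),\lambda(t_i)\}$ has the form $\Omega_i^\top(\psi\otimes x)$ with $x\ne0$. Hence

$$\frac{\operatorname{dist}(z,F(t_i))^2}{|z|^2}\ge\frac{\sum_{l=k+1}^{M-k-2}\gamma^{2l}}{\sum_{l=0}^{M-1}\gamma^{2l}}\longrightarrow\gamma^{2k+2}\qquad(M\to\infty).$$

For large $M$, Lemma 2 now gives (i) and (iii), with $B$ an orthogonal projection and $C=I-B$. An orthogonal change of basis gives (ii). □

*Remark.* It does not help to let $p$ and $q$ take one value from $\Pi$ on the control set and another on the observation set. Lemma 1 holds with the same proof for symmetric positive semi-definite matrices $p,q$. By (15), Lemma 2 holds with these matrices evaluated at the end points. In the model, reset $B=I$ and $C=0$ on $[t_i,t_i+\varepsilon)$ for the finitely many $i$ involved. Then $p$ and $q$ are scalar at every end point, Step 4 is unchanged, and Lemma 1 shows that the solution moves by $O(\varepsilon)$.

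## 4 More Convergence Results

*Long Horizons with Dissipation.* If $\mu>0$ and $h$ is fixed, the terms of order $N$ in (14) eventually dominate. In this regime they can be removed. Let

$$\Gamma_\infty=\frac1{2\mu}\coth\frac{\mu h}{2}.$$

**Theorem 3.** *Assume (2) with $\mu>0$.*

(i) *Let $p_i=q_i=\sqrt{1+4\mu^2}-2\mu$. For every $N$, each iteration of (5)–(6) multiplies the Euclidean norm of the trace error by at most $\exp\big(-1/(\Gamma_\infty\sqrt{1+4\mu^2})\big)$.*

(ii) *If $\Gamma_\infty>1/2$, then for fixed $h$, $k$ and $\Pi$,*

$$\liminf_{N\to\infty}\,\mathrm{err}_k\ge\exp\Big(-\frac{k+1}{\Gamma_\infty-1/2}\Big).$$

*Proof.* In (8), take $\delta=1/\Gamma_\infty$ and $\bar v_l=1$, sum over all $l\in\mathbb Z$ with $t_l>t$, and integrate from $-\infty$. Summing the geometric series gives

$$v(t_i)=1,\qquad R_i^\pm=\mu\pm\delta/2,\qquad S_i^\pm=\mu\mp\delta/2 .$$

Thus $\theta_i=2\mu$ and $\xi_i=\eta_i=\sqrt{1+4\mu^2}$. The end terms $V(0^+)=r|\lambda|^2\ge0$ and $V(T^-)=-s|y|^2\le0$ have favourable signs, so the proof of Theorem 1 gives (i).

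For (ii), we now have $x^\top Q_i^\pm x\ge(1-\delta/2)|x|^2$. Hence $\|J_i^{\pm1}\|\le1/\gamma$ with $\gamma=\exp(-1/(\Gamma_\infty-1/2))$. Repeat the construction of Section 3.2 with two changes. First, take $y_0=\psi\otimes y^\circ(0^+)$. Second, on $I_N$ take $B=0$ and $C=I$, multiply $\lambda$ by $(T-t)/h$, and absorb the residuals into $f$ and $\hat y$.

Stamps move by at most $h$ per iteration. For $k<i<N-k$, the words stamped $t_i$ therefore involve neither $y_0$ nor $I_N$, and Step 4 applies to them. The norms $|y(t_i)|$ and $|\lambda(t_i)|$ do not depend on $i$, so the other $2k$ interfaces are negligible as $N\to\infty$. Lemma 2 completes the proof. □

In the original units, $\Gamma_\infty=\frac{\sqrt{\alpha_1}}{2\mu}\coth\frac{\mu h}2$, which is about $\sqrt{\alpha_1}/(\mu^2h)$ for small $\mu h$. The ratio of the two iteration counts in Theorem 3 tends to one as $\mu/\sqrt{\alpha_1}\to0$.

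*Overlap and General Time Integration.* We now admit all the operations (a)–(c), on intervals that need not fit a partition. Assign the *duration* $\ell$ to the maps (b) and the duration $0$ to the maps (c). A solve on an interval of length $\ell$ has duration $2\ell$, which accounts for one forward and one backward integration. The duration of a word is the sum over its operations. It measures integration that must be done sequentially, however many processors are available.

**Theorem 4.** *Let $\mu=0$, $T>4$ and $\gamma=\sqrt{(T-4)/(T+4)}$. Let $\mathcal W$ be a finite set of words that start from $y_0$, have duration at most $\Theta$, and contain only solves with $\ell<T/2$. For every $\kappa\in(0,1)$, there is a problem satisfying (2), with $f=\hat y=0$, such that*

$$\operatorname{dist}\big(y(T/2),\operatorname{span}\mathcal W\big)>\kappa\,\gamma^{1+2\Theta/T}\,|y(T/2)|.$$

*Proof.* Let $M$ be even, and let $\mathbf e_0,\dots,\mathbf e_{M-1}$ be the standard basis of $\mathbb R^M$. Let $C_1$ be the orthogonal projection onto the span of $\mathbf e_l-\gamma\mathbf e_{l+1}$, $l=0,2,\dots,M-2$. Let $B_1$ be the sum of $\sqrt{4/T}\,\mathbf e_{M-1}\mathbf e_{M-1}^\top$ and the orthogonal projection onto the span of $\mathbf e_l+\gamma\mathbf e_{l+1}$, $l=1,3,\dots,M-3$.

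Consider the model problem with $y_0=\mathbf e_0$ and no sources, where $B(t)=B_1$ for $t<T/4$, $C(t)=C_1$ for $t\ge3T/4$, and both vanish otherwise. Put $y_*=\sum_l\gamma^l\mathbf e_l$ and $\lambda_*=-\sum_l(-\gamma)^l\mathbf e_l$. Since $(1-\gamma^2)/(1+\gamma^2)=4/T$, a check of each block gives

$$y_*=\mathbf e_0+\tfrac T4B_1^2\lambda_*,\qquad \lambda_*=-\tfrac T4C_1y_* .$$

The solution is therefore

$$y(t)=\mathbf e_0+\min(t,T/4)\,B_1^2\lambda_*,\qquad \lambda(t)=-\min(T-t,T/4)\,C_1y_* ,$$

and $y(T/2)=y_*$.

The space $F_n=\operatorname{span}\{\mathbf e_0,\dots,\mathbf e_n\}$ is invariant under $B_1$ for even $n$, and under $C_1$ for odd $n$. No operation involves both matrices, so each one raises the index $n$ by at most one. Successive increases must use $C_1,B_1,C_1,\dots$ in turn.

Each word defines a path on the time axis that starts at $0$ and passes through its stamps. During a solve, we let the path run to the far end of the interval and then back to the output time. The length of the path is at most $\Theta$. Each increase of $n$ requires a new crossing of $[T/4,3T/4]$. All words thus have values in $F_n$ with $n=\lfloor2\Theta/T\rfloor$. Since $\operatorname{dist}(y_*,F_n)/|y_*|\to\gamma^{n+1}$ as $M\to\infty$, Lemma 2 gives the result. □

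For large $T$, each factor $e$ of error reduction thus requires a duration of at least $(1+o(1))\,T^2/8$. In the original units, this is $(1+o(1))\,\sigma T/8$.

## 5 Comparison with a Serial Method

We finally compare these bounds, for $\mu=0$, with the conjugate gradient method (CG) applied to (1) as a problem in $u$ alone. For zero data, $|Cy(t)|\le\int_0^t|u|$, so the map $u\mapsto Cy$ has norm at most $2T/\pi$ in $L^2$. The condition number of the Hessian is therefore at most $K=1+4\sigma^2/\pi^2$. By the classical estimate in the energy norm, CG has iteration count at most $\sqrt K/2\sim\sigma/\pi$. Each of its iterations makes one forward and one backward integration over each of the $N$ sub-intervals.

The costs per factor $e$, as $N,\sigma\to\infty$, are as follows.

| Method | Worst-case cost |
|---|---|
| Schwarz method with parameters (12) | at most $(0.2844\ldots+o(1))\,N\sigma$ parallel iterations |
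| Any method with iterates in $\mathcal K_k$ | at least $(0.2844\ldots-o(1))\,N\sigma$ parallel iterations |
| CG on one processor | at most $(0.3183\ldots+o(1))\,N\sigma$ forward-backward integrations over one sub-interval |

Suppose that a local solve costs at least one such forward-backward integration. Then, in this limit, the worst-case rate of the non-overlapping methods of Section 3 exceeds that of serial CG by a factor of at most $\beta^2/\pi\approx1.12$. For the wider class of Theorem 4, we compare $\sigma T/8$ with the duration $2\sigma T/\pi$ of CG and obtain a factor of at most $16/\pi\approx5.1$.

An unbounded worst-case speed-up therefore needs either assumptions beyond (2) or operations beyond time integration. The sharp constant for overlapping methods and the optimal iteration count for symmetric $A$ remain open.

## References

[1] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *Advances in Neural Information Processing Systems 28*, 2015.

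[2] A. Bouillon, G. Samaey, and K. Meerbergen. On generalized preconditioners for time-parallel parabolic optimal control. *SIAM J. Sci. Comput.*, 46, 2024.

[3] M. J. Gander and F. Kwok. Schwarz methods for the time-parallel solution of parabolic control problems. In *Domain Decomposition Methods in Science and Engineering XXII*, pages 207–216. Springer, 2016.

[4] M. J. Gander, F. Kwok, and J. Salomon. ParaOpt: a parareal algorithm for optimality systems. *SIAM J. Sci. Comput.*, 42:A2773–A2802, 2020.

[5] M. J. Gander and L.-D. Lu. New time domain decomposition methods for parabolic optimal control problems I: Dirichlet–Neumann and Neumann–Dirichlet algorithms. *SIAM J. Numer. Anal.*, 62, 2024.

[6] M. J. Gander and L.-D. Lu. Non-overlapping Schwarz methods in time for parabolic optimal control problems. arXiv:2408.12512, 2024.

[7] J. S. Howland. Stationary scattering theory for time-dependent Hamiltonians. *Math. Ann.*, 207:315–335, 1974.

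[8] F. Kwok. On the time-domain decomposition of parabolic optimal control problems. In *Domain Decomposition Methods in Science and Engineering XXIII*, pages 55–67. Springer, 2017.

[9] J. E. Lagnese and G. Leugering. Time-domain decomposition of optimal control problems for the wave equation. *Systems Control Lett.*, 48:229–242, 2003.

[10] P.-L. Lions. On the Schwarz alternating method III: a variant for nonoverlapping subdomains. In *Third International Symposium on Domain Decomposition Methods for Partial Differential Equations*. SIAM, 1990.

[11] L.-D. Lu and T. Vanzan. Weak scalability of time parallel Schwarz methods for parabolic optimal control problems. arXiv:2603.07768, 2026.

[12] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] S. Särkkä and Á. F. García-Fernández. Temporal parallelisation of dynamic programming and linear quadratic control. arXiv:2104.03186, 2021.

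[14] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In *Proceedings of the 34th International Conference on Machine Learning*, 2017.

[15] H. Zhao, M. Anitescu, and S. Na. Overlapping Schwarz scheme for linear-quadratic programs in continuous time. arXiv:2510.04478, 2025.
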